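# How Small Can a Monitor Be? The Exact Exponent for Lipschitz Models of Independent Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative inference, a small monitor on a device decides which inputs to send to a large model on a server. We determine how many bits the monitor needs when the model is an arbitrary 1-Lipschitz function of $d$ i.i.d. inputs, which are Gaussian or have a smooth positive density on a compact interval. Fix a margin $\epsilon$, a false positive rate $\alpha>0$ and a false negative rate $\delta>0$ with $\sqrt\alpha+\sqrt\delta<1$. As $d\to\infty$, the optimal size is $\Theta(d^{\lfloor\kappa\rfloor})$, where $\kappa=\tau(\alpha,\delta)^2/(\lambda\epsilon^2)$, provided $\kappa>1$ is not an integer. Here $\lambda$ is the spectral gap of one input and $\tau$ solves an explicit scalar equation.

The proof rests on a sharp form of concentration of measure. Once $O(d^k)$ bits about the model are stored, the remaining uncertainty is, up to an arbitrarily small fixed error, a contraction of a Gaussian with variance $1/(\lambda(k+1))$. This also gives the exponent of the $L^p$ metric entropy of Lipschitz functions for every $1\le p<\infty$, apart from threshold values. The constants in the upper bounds come from compactness and are not explicit.

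## 1 Introduction

An edge device often cannot store the model whose output it is supposed to watch. Zhang, Soh, Feng, Zhou and Li [1] propose to give it a simple monitor $u$, and to consult the full model $f$ only when $u$ raises an alarm. False positives then cost communication, while false negatives are missed adverse events.

Their monitor is a truncated series for $f$ plus a constant offset. When the remainder is controlled only in $L^2$, they bound the false negative rate by Chebyshev's inequality. For a Lipschitz model and a series with $O(d^k)$ terms, this gives a rate of order $1/k$. They prove no lower bounds, so the basic question behind their design remains:

*For prescribed false positive and false negative rates, how small can a monitor be, and what form should it take?*

We answer it for 1-Lipschitz models, under the input distributions of Assumption 1, with error targets fixed as $d$ grows.

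1. **Approximation error.** Let $k\ge1$. With $d^k\ll b\ll d^{k+1}$ bits, approximating a worst-case centered model is asymptotically as hard as guessing one Gaussian variable of variance $1/(\lambda(k+1))$. This holds for all bounded Lipschitz bowl-shaped losses and for all $L^p$ losses with $1\le p<\infty$ (Theorem 1).
2. **False positives and false negatives.** The optimal size is $\Theta(d^{\lfloor\kappa\rfloor})$ for non-integer $\kappa>1$ (Theorem 2). The lower bound covers monitors of any form. The upper bound uses a ReLU network of constant size applied to a constant number of truncated series. The number of labels needed to learn a monitor has the same order.
3. **Series truncation.** For fixed $\alpha<1/2$ and $\delta\to0$, the optimal exponent grows like $\ln(1/\delta)$. For Gaussian inputs, a single polynomial can require degree of order $\ln^2(1/\delta)$ (Theorem 3).

**Related Work.** The entropy of Lipschitz functions in fixed dimension goes back to Kolmogorov and Tikhomirov [2]. In high dimension, the closest results we know concern squared error. Hsu et al. [3] find the number of random features needed for Lipschitz functions, up to constant factors in the exponent. Ghorbani et al. [4] find a staircase in powers of $d$ for kernel methods. The case $p=2$ of our upper bound follows from plain truncation, but squared error does not determine rare-event probabilities. Higher-order concentration inequalities [5] give sharper tails by assuming bounds on higher derivatives, which we do not assume. One-sided guarantees have been studied in reliable learning [6], for halfspace containers [7], and for overestimating networks [8].

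Two ideas in our proof are borrowed. The first is to rewrite a polynomial in terms of a few regular, nearly Gaussian polynomials. It is due to Kane [9] and to De and Servedio [10]; see also [11]. The second is that vanishing tensor contractions force nearly constant gradient products and asymptotic normality [12, 13]. Lemmas 1 and 2 are versions of these facts, proved here in the form we need. The new steps are to carry the Lipschitz condition through the decomposition with a gain of $\sqrt{k+1}$, and to show that this gain is exact.

## 2 Monitoring with a Bit Budget

### 2.1 Problem Formulation

**Assumption 1.** The input $X$ has law $\mu=\nu^{\otimes d}$ on $\Omega=I^d$. Either $I=\mathbb R$ and $\nu$ is standard Gaussian, or $I$ is a compact interval and $\nu$ has a smooth, strictly positive density.

The space $L^2(\nu)$ has an orthonormal basis $e_0=1,e_1,\dots$ of Hermite polynomials or smooth Neumann eigenfunctions, satisfying
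$$\int g'e_a'\,d\nu=\lambda_a\int g\,e_a\,d\nu,\qquad 0=\lambda_0<\lambda_1\le\lambda_2\le\dots\to\infty .$$
Write $\lambda=\lambda_1$. The Poincaré inequality $\lambda\operatorname{Var}g\le\mathbb E|\nabla g|^2$ holds in every dimension, and $e_1',e_1''$ are bounded. For Gaussian inputs $\lambda=1$. For uniform inputs on $[0,1]$, the $e_a$ are cosines and $\lambda=\pi^2$.

A *model* is a function $f:\Omega\to\mathbb R$ that is 1-Lipschitz in the Euclidean norm. It is *centered* if $\mathbb Ef=0$. A *$b$-bit family* is any set of at most $2^b$ measurable functions $u:\Omega\to\mathbb R$, called monitors. The family is fixed in advance, and a member is chosen for each model.

Throughout, $\xi$ is a standard normal variable with distribution function $\Phi$, and
$$\sigma_k=\frac1{\sqrt{\lambda(k+1)}}.$$

### 2.2 Monitor Architecture

Fix $k\ge1$. For an integer $n\ge1$, consider the products $e_{\mathbf a}(x)=\prod_i e_{a_i}(x_i)$ in which all $a_i\le n$ and at most $k$ of the $a_i$ are nonzero. Their number $D$ is at most $(k+1)(nd)^k$. A *level-$n$ series* is a sum $\sum c_{\mathbf a}e_{\mathbf a}$ with $\sum c_{\mathbf a}^2\le n^2$ and all $n\sqrt D\,c_{\mathbf a}$ integers.

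Enumerate the ReLU networks with rational weights. Let $\mathcal U_{d,n}$ consist of the monitors
$$u=h(P_1,\dots,P_m),\tag{1}$$
where $h$ is one of the first $n$ networks and the $P_j$ are level-$n$ series.

By Cauchy–Schwarz, the integers describing one series have absolute values summing to at most $n^2D$. Writing them in unary shows that $\mathcal U_{d,n}$ is an $O_{k,n}(d^k)$-bit family.

### 2.3 Performance Metrics

The approximation error under a loss $\ell$ is $\mathbb E\,\ell(u-f)$. The device raises an alarm when $u>0$. For a margin $\epsilon>0$, put
$$\mathrm{FP}=\mu\{f<-\epsilon,\ u>0\},\qquad \mathrm{FN}=\mu\{f>\epsilon,\ u\le0\}.$$
The definitions in [1] also put a margin on $u$. We omit it, since otherwise $u\equiv0$ would make no errors.

Let $B_d(\epsilon,\alpha,\delta)$ be the least $b$ such that some $b$-bit family contains, for every model, a monitor with $\mathrm{FP}\le\alpha$ and $\mathrm{FN}\le\delta$. For $\alpha,\delta>0$ with $\sqrt\alpha+\sqrt\delta<1$, define
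$$H(s)=\min_{t\in\mathbb R}\left[\frac{\delta}{\Phi(-t-s)}+\frac{\alpha}{\Phi(t-s)}\right].\tag{2}$$
This function is continuous, strictly increasing and unbounded, and $H(0)=(\sqrt\alpha+\sqrt\delta)^2<1$. Let $\tau(\alpha,\delta)>0$ be the solution of $H(\tau)=1$.

## 3 Theoretical Analysis

We first describe the part of a model that $O(d^k)$ bits leave undetermined, and show that the description is sharp. We then evaluate the performance metrics.

### 3.1 The Undetermined Part of a Model

Let $\mathcal S$ be the algebra of polynomials in the Gaussian case, and $C^\infty(I)$ otherwise. Let $W\subset\mathcal S$ be a finite-dimensional space of mean-zero functions with orthonormal basis $(w_a)$. A function has *pure order $r$ over $W$* if it has the form
$$p(x)=\sum T\big((i_1,a_1),\dots,(i_r,a_r)\big)\prod_{l=1}^r w_{a_l}(x_{i_l}),$$
where $T$ is symmetric and vanishes whenever two of the *sites* $i_l$ coincide. Then $\|p\|_2^2=r!\,\|T\|^2$, with $\|T\|$ the Euclidean norm. Different pure orders are orthogonal. A function has *order at most $r$* if it is a sum of functions of pure orders $0,\dots,r$.

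For functions of order at most $r$ over $W$, hypercontractivity [14] gives
$$\|p\|_s\le C(W,r,s)\,\|p\|_2\qquad(2\le s<\infty),\tag{3}$$
with a constant independent of $d$.

Fix dimensions $d_n$ and a nonprincipal ultrafilter $\omega$ on $\mathbb N$. Let $\mathcal A$ be the set of $L^2$-bounded sequences $p=(p_n)$ for which there are $r$ and $W$ such that every $p_n$ has order at most $r$ over $W$. By (3), $\mathcal A$ is an algebra. Give it the seminorms $\|p\|_s=\lim_\omega\|p_n\|_s$.

Write $T^{(j)}$ for $T$ viewed as a matrix whose rows are indexed by its first $j$ arguments. A sequence in $\mathcal A$ of pure order $r\ge2$ is *primitive* if
$$\lim_\omega\|T_n^{(j)}\|_{\rm op}=0\qquad(1\le j<r).$$
This property is unaffected by enlarging $W$, and the primitive sequences of a given order form a vector space.

**Lemma 1.** *Let $k\ge1$. The algebra generated by the sequences of order at most $k$ and the primitive sequences of order greater than $k$ is dense in $\mathcal A$ for the topology of all the seminorms $\|\cdot\|_s$.*

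*Proof.* Its closure $\mathcal B$ is an algebra by Hölder's inequality. Let $r>k$, and suppose inductively that $\mathcal B$ contains all sequences of order less than $r$, over every $W$.

Fix $W$. The bounded sequences of pure order $r$ over $W$, modulo sequences of seminorm zero, form a Hilbert space $\mathcal H$, being an ultraproduct of Hilbert spaces. Let $\mathcal D\subset\mathcal H$ be spanned by the order-$r$ components of products $p'p''$, where $p',p''\in\mathcal A$ have pure orders $j$ and $r-j$ over $W$ and $1\le j<r$.

Such a component differs from $p'p''$ by a sequence of order less than $r$, so it lies in $\mathcal B$. By (3), every sequence representing an element of $\overline{\mathcal D}$ also lies in $\mathcal B$.

It remains to treat $Z\perp\mathcal D$, with tensors $T_n$. Let $T_n',T_n''$ be unit top singular vectors of $T_n^{(j)}$, or zero if $T_n=0$. They lie in the column and row spaces of that matrix, so they are symmetric and vanish on repeated sites. For the corresponding sequences $p',p''$,
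$$0=\lim_\omega\mathbb E[Z_np_n'p_n'']=r!\lim_\omega\langle T_n,T_n'\otimes T_n''\rangle=r!\lim_\omega\|T_n^{(j)}\|_{\rm op}.$$
Thus $Z$ is primitive and belongs to $\mathcal B$. ∎

For a linear map $A:\mathcal S\to\mathcal S$, let $A_i$ denote its action on the variable $x_i$.

**Lemma 2.** *Let $A,B:\mathcal S\to\mathcal S$ be linear maps that annihilate constants. Let $Z$ be primitive of order $r$, and let $p\in\mathcal A$ have pure order $r'\le r$. Then*
$$\lim_\omega\operatorname{Var}\Big(\sum_i(A_iZ_n)(B_ip_n)\Big)=0.$$

*Proof.* Use a common $W$, suppress $n$, and let $T,T'$ be the two tensors. Expand the sum. In each term, the shared sites define a matching between positions of $T$ and positions of $T'$. The matching is nonempty, because one marked pair carries $A$ and $B$.

At every shared site, split the product of the two univariate functions into its mean and its mean-zero part. Group terms by the matching, the marked pair, and the set of pairs at which the mean is taken. The number of groups is bounded independently of $d$.

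Consider a group in which the mean is taken at $j$ pairs. If $j=r$, the group is constant. Otherwise it is a sum of products of mean-zero functions at distinct sites, drawn from a fixed finite list. Products with different site sets are orthogonal, and each site set carries boundedly many products. So the $L^2$ norm of the group is at most a constant times the Euclidean norm of its coefficient array.

If $1\le j<r$, that array is a subarray of
$$(T^{(j)})^{\mathsf T}\,K\,T'^{(j)}.$$
Here $K$ is a tensor product of $j$ matrices $I_d\otimes K_l$, and the fixed matrices $K_l$ record the means. No restriction on the summed sites is needed, because $T$ and $T'$ vanish on repeated sites. The norm of the array is therefore at most $C\|T^{(j)}\|_{\rm op}\|T'\|$.

If $j=0$, the array consists of entries of $T\otimes T'$ with a shared site. Write $T_i$ for the slice of $T$ whose first site is $i$. The squared norm is at most
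$$\sum_i\|T_i\|^2\|T_i'\|^2\le(\dim W)\,\|T^{(1)}\|_{\rm op}^2\,\|T'\|^2 .$$
Both bounds tend to zero along $\omega$. ∎

**Proposition 1.** *Fix $k\ge1$ and $\eta>0$. Let $f_n$ be models with bounded means, in arbitrary dimensions $d_n$. There are an integer $m$ and $m$-tuples $P_n$ of level-$n$ series such that, along a subsequence, $(f_n,P_n)$ converges in law to a pair $(F,Y)$ with the following properties.*

1. *The law of $Y$ has no atoms.*
2. *On an extension of the probability space there is $F'$ with $\|F-F'\|_2\le\eta$, whose conditional law given $Y=y$ is that of $\Theta_y(\sigma_k\xi)$. The function $\Theta_y$ is nondecreasing, 1-Lipschitz, and measurable in $y$.*

*Proof.* Limits are along $\omega$ until the last step.

**Step 1: decomposition.** By Bessel's inequality,
$$\sum_{\mathbf a}\Big(\sum_i\lambda_{a_i}\Big)\langle f_n,e_{\mathbf a}\rangle^2\le\mathbb E|\nabla f_n|^2\le1 .$$
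Keeping the terms with $\sum_i\lambda_{a_i}\le4/\eta^2$ gives an element of $\mathcal A$ within $\eta/2$ of $(f_n)$ in $L^2$. Lemma 1 then gives a fixed polynomial $\pi$ with
$$\lim\|f_n-\pi(Y_n,Z_n)\|_2\le\eta.\tag{4}$$
The $m$ entries of $Y_n$ have order at most $k$. The $M$ entries $Z_{n,j}$ are primitive, of orders $r_j\ge k+1$.

We may take $Y_{n,1}=x_1$. Applying Gram–Schmidt within each order, we may also assume $\lim\mathbb E[Z_{n,j}Z_{n,l}]=\mathbf 1_{j=l}$. Sequences of seminorm zero can be discarded by (3) and Hölder's inequality.

By tightness, $(f_n,Y_n,Z_n)$ has a limit in law, $(F,Y,Z)$. The first coordinate of $Y$ has law $\nu$, which proves property 1. Set
$$F'=\varphi(Y,Z)=\mathbb E[F\mid Y,Z].$$
By (4) and lower semicontinuity, $\|F-F'\|_2\le\|F-\pi(Y,Z)\|_2\le\eta$.

**Step 2: vector fields.** Let $\rho$ be the density of $\nu$, and define
$$(Jw)(x)=\frac1{\rho(x)}\int_x^{\sup I}(w-\mathbb Ew)\,\rho .$$
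The operator $J$ maps $\mathcal S$ to $\mathcal S$, annihilates constants, and satisfies $\operatorname{Cov}(g,w)=\mathbb E[g'Jw]$. Choosing $g'=Jw$ and using the Poincaré inequality gives $\|Jw\|_2^2\le\lambda^{-1}\operatorname{Var}w$.

Put $V_{n,j}=r_j^{-1}(J_iZ_{n,j})_{i\le d_n}$. Let $\mathbb E_i$ denote averaging over $x_i$. Since $\sum_i(1-\mathbb E_i)$ acts as multiplication by $r$ on pure order $r$,
$$\mathbb E[gZ_{n,j}]=\mathbb E\langle\nabla g,V_{n,j}\rangle\tag{5}$$
for every locally Lipschitz $g$ such that $g$ and $\nabla g$ grow at most polynomially.

By Lemma 2, the inner products of $V_{n,j}$ with $\nabla Y_{n,l}$, $\nabla Z_{n,l}$ and $V_{n,l}$ have variances tending to zero. For two primitive sequences, the lemma is applied with the one of larger order as $Z$. Computing means by (5), we obtain in $L^2$
$$\langle V_{n,j},\nabla Y_{n,l}\rangle\to0,\qquad
\langle V_{n,j},\nabla Z_{n,l}\rangle\to\mathbf 1_{j=l},\qquad
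\langle V_{n,j},V_{n,l}\rangle\to\Gamma_{jl},\tag{6}$$
where $\Gamma$ is a constant matrix. For $c\in\mathbb R^M$, let $\tilde Z_n=\sum_jc_jZ_{n,j}/r_j$. Then
$$c^{\mathsf T}\Gamma c=\lim\sum_i\|J_i\tilde Z_n\|_2^2
\le\frac1\lambda\lim\sum_i\|(1-\mathbb E_i)\tilde Z_n\|_2^2
=\frac1\lambda\sum_j\frac{c_j^2}{r_j}\le\sigma_k^2|c|^2.\tag{7}$$

**Step 3: the Lipschitz bound.** Let $\psi=(\psi_1,\dots,\psi_M)$ be a smooth bounded function of $(y,z)$ with bounded derivatives. Applying (5) and (6) to $g=\psi_j(Y_n,Z_n)$ gives
$$\mathbb E\big[Z_j\psi_j(Y,Z)-\partial_{z_j}\psi_j(Y,Z)\big]=0 .$$
Taking sines and cosines yields differential equations for the joint characteristic function. Their solution shows that $Z$ is standard Gaussian and independent of $Y$.

Next apply (5) to $g=f_n\psi_j(Y_n,Z_n)$ and sum over $j$. The term containing $\nabla f_n$ is at most $\mathbb E|\sum_j\psi_jV_{n,j}|$, because $|\nabla f_n|\le1$. The products $f_nZ_{n,j}$ are uniformly integrable by (3). Passing to the limit with (6) and (7) gives
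$$\mathbb E\big[\varphi(Y,Z)\,(Z\cdot\psi-\operatorname{div}_z\psi)\big]\le\sigma_k\,\mathbb E|\psi| .$$

Take $\psi(y,z)=\chi(y)\zeta(z)/\gamma(z)$. Here $\chi\ge0$ is smooth with compact support, $\gamma$ is the Gaussian density, and $\zeta$ ranges over a countable $C^1$-dense set of smooth vector fields supported in each ball of integer radius. As $\chi$ is arbitrary, for almost every $y$ we get
$$-\int\varphi(y,z)\operatorname{div}\zeta(z)\,dz\le\sigma_k\int|\zeta(z)|\,dz$$
for all compactly supported smooth $\zeta$. The distributional gradient of $\varphi(y,\cdot)$ is therefore bounded by $\sigma_k$. Hence $\varphi(y,\cdot)$ agrees almost everywhere with a $\sigma_k$-Lipschitz function.

The Gaussian isoperimetric inequality [15] says that, for a $\sigma$-Lipschitz function $g$ and $t\ge0$,
$$\Pr[g(Z)\le c]\ge\Phi(v/\sigma)\quad\Longrightarrow\quad\Pr[g(Z)\le c+t]\ge\Phi((v+t)/\sigma).$$
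Let $\Theta_y(v)$ be the $\Phi(v/\sigma_k)$-quantile of $\varphi(y,Z)$. Then $0\le\Theta_y(v+t)-\Theta_y(v)\le t$, which proves property 2.

**Step 4: rounding.** The entries of $Y_n$ are defined over one finite-dimensional $W$. Projection onto the span of $e_0,\dots,e_n$ changes each unit vector of $W$ by at most some $\beta_n\to0$. Applying this projection in every variable changes $Y_{n,l}$ by at most $\sqrt k\,\beta_n\|Y_{n,l}\|_2$ in $L^2$.

Rounding the coefficients toward zero to multiples of $1/(n\sqrt D)$ costs at most $1/n$ more. For large $n$, this gives level-$n$ series $P_n$ with $\|P_n-Y_n\|_2\to0$. Weak convergence is metrizable, so the limit along $\omega$ is also a limit along a subsequence. ∎

**Remark.** The gain $k+1$ comes from (7). The variables $Z$ are Gaussian even when the inputs are not, which is why the final answers depend on $\nu$ only through $\lambda$.

### 3.2 Models That Attain the Bound

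**Proposition 2.** *Fix $k\ge0$ and $L,\eta>0$. There are $c>0$ and, for each $d$, a random centered model $f$ with the following property. Fix any family of at most $2^{cd^{k+1}}$ measurable functions $\ell:\mathbb R\times\Omega\to[0,L]$ that are $L$-Lipschitz in the first argument. With probability $1-o(1)$ over $f$, uniformly in the family, every member satisfies*
$$\mathbb E\,\ell(f(X),X)\ge\mathbb E\,\ell(\sigma_k\xi,X)-\eta,$$
*where $\xi$ is independent of $X$.*

*Proof.* Put $q=k+1$, $m=\lfloor d/q\rfloor$ and $\sigma=\sigma_k$. Choose $q$ disjoint blocks of $m$ coordinates, and let $y^j\in\mathbb R^m$ list the values $e_1(x_i)$ in block $j$. For a tensor $g$ with $m^q$ independent standard normal entries, define
$$\Psi(y)=m^{-q/2}\langle g,y^1\otimes\dots\otimes y^q\rangle,\qquad G(x)=\Psi(y(x)).$$
Then $\mathbb E_XG=0$, and $\|G\|_2=m^{-q/2}\|g\|\to1$ in probability.

**Step 1: $\sigma G$ satisfies the inequality.** For fixed $x$, the variable $G(x)$ is normal with variance $K(x)=\prod_j(|y^j|^2/m)$, and $K\to1$ in $L^1(\mu)$. So the mean over $g$ of $\mathbb E_X\ell(\sigma G(X),X)$ is $\mathbb E\ell(\sigma\xi,X)+o(1)$, uniformly in $\ell$.

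This quantity is an $L\sigma m^{-q/2}$-Lipschitz function of $g$. By Gaussian concentration, it falls $\eta/4$ below its mean with probability at most $\exp(-\eta^2m^q/(32L^2\sigma^2))$. For small $c$, a union bound proves the required inequality for $\sigma G$, with $\eta/2$ in place of $\eta$.

**Step 2: the gradient near a typical point.** For fixed $x$, the partial derivatives $\partial_i\Psi(y)$ in block $j$ are independent centered normal variables of variance $m^{-1}\prod_{l\ne j}(|y^l|^2/m)$. Since $\mathbb E(e_1')^2=\lambda$, it follows that, in probability over $(g,x)$,
$$\max_i|\partial_i\Psi(y)|\to0,\qquad
|\nabla G(x)|^2=\sum_ie_1'(x_i)^2(\partial_i\Psi(y))^2\to q\lambda=\sigma^{-2}.$$

A union bound over nets of the unit sphere shows that, with probability $1-o(1)$, we have $\langle g,v_1\otimes\dots\otimes v_q\rangle\le C_q\sqrt m$ for all unit vectors $v_j$. On this event, the Hessian of $\Psi$ has operator norm $O(m^{-1/2})$ throughout the convex set $\{\max_j|y^j|\le2\sqrt m\}$.

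Fix $R$. For typical $x$ and every $x'\in\Omega$ with $|x'-x|\le2R$, both $y(x)$ and $y(x')$ lie in that set. Therefore
$$|\nabla G(x')-\nabla G(x)|\le O\big(Rm^{-1/2}\big)\|e_1'\|_\infty^2+2R\|e_1''\|_\infty\max_i|\partial_i\Psi(y(x))| ,$$
and the right side tends to zero in probability.

**Step 3: correction to a model.** Fix $\beta\in(0,1)$. Let $E$ be the set of $x$ such that $(1-\beta)\sigma|\nabla G|\le1$ at all points of $\Omega$ within distance $2R$ of $x$. By Step 2, $\mu(E)\to1$ in probability.

Clip $(1-\beta)\sigma G$ to $[-R,R]$. The result is 1-Lipschitz on $E$. For points more than $2R$ apart this follows from the clipping, and for closer points it follows by integrating along the segment. Extend it to a model $f_0$ with values in $[-R,R]$, taking $f_0=0$ if $E$ is empty. Then
$$\|f_0-\sigma G\|_1\le2R\,\mu(E^c)+\beta\sigma\|G\|_2+\sigma^2\|G\|_2^2/R .$$
Subtracting the mean of $f_0$ at most doubles this distance. For small $\beta$ and large $R$, the centered model $f$ satisfies $\|f-\sigma G\|_1\le\eta/(2L)$ with probability $1-o(1)$. Together with Step 1, this proves the claim. ∎

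### 3.3 Approximation Error

Call a loss $\ell:\mathbb R\to[0,\infty)$ *bowl-shaped* if it is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. It need not be symmetric. Put
$$\mathcal R_k(\ell)=\inf_{v\in\mathbb R}\mathbb E\,\ell(v-\sigma_k\xi).$$

**Theorem 1.** *Suppose Assumption 1 holds. Let $\ell$ be a bounded Lipschitz bowl-shaped loss, or $|v|^p$ with $1\le p<\infty$, or $\mathbf 1\{|v|\ge t\}$ with $t>0$. Fix $\eta>0$.*

*(a) For $k\ge1$, there is an $O(d^k)$-bit family that contains, for every centered model, a monitor with $\mathbb E\ell(u-f)\le\mathcal R_k(\ell)+\eta$.*

*(b) For $k\ge0$, there is $c>0$ such that, for large $d$ and every $cd^{k+1}$-bit family, some centered model has $\mathbb E\ell(u-f)\ge\mathcal R_k(\ell)-\eta$ for all members $u$.*

*Proof.* First let $\ell$ be bounded and $L$-Lipschitz. Part (b) is Proposition 2 applied to the functions $(v,x)\mapsto\ell(u(x)-v)$.

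For (a), we show that $\mathcal U_{d,n}$ works in all dimensions for some fixed $n$. Otherwise, each $n$ has a counterexample $(d_n,f_n)$. Apply Proposition 1 with error $\eta/(4L)$, and choose $v$ within $\eta/4$ of attaining $\mathcal R_k(\ell)$.

The difference $\Theta_y(v)-\Theta_y(\sigma_k\xi)$ lies between $0$ and $v-\sigma_k\xi$. Hence
$$\mathbb E\,\ell(\Theta_Y(v)-F)\le\mathcal R_k(\ell)+\eta/2 .$$
By Lusin's theorem and universal approximation, any measurable function of $Y$ is a limit in probability of rational ReLU networks. So some such network $h$ has $\mathbb E\ell(h(Y)-F)<\mathcal R_k(\ell)+\eta$. For large $n$ in the subsequence, $h(P_n)$ belongs to $\mathcal U_{d_n,n}$ and satisfies the same bound for $f_n$. This is a contradiction.

For symmetric bowl-shaped losses, the infimum defining $\mathcal R_k$ is attained at $v=0$. The indicator loss follows by approximating it from above and below by symmetric Lipschitz losses. For $|v|^p$, part (b) follows by truncating the loss.

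For part (a) with $|v|^p$, use the loss $\min(|v|,2R)^p$ and clip the resulting monitor to $[-R,R]$. The additional loss is at most $\mathbb E[(2|f|)^p;|f|>R]$. This tends to zero uniformly as $R\to\infty$, because the Poincaré inequality gives centered models dimension-free exponential tails [15]. ∎

**Corollary 1.** *Suppose Assumption 1 holds. Fix $1\le p<\infty$ and $\epsilon>0$ such that $\kappa_p=\|\xi\|_p^2/(\lambda\epsilon^2)$ exceeds 1 and is not an integer. The logarithm of the $\epsilon$-covering number of the centered models in $L^p(\mu)$ is $\Theta(d^{\lfloor\kappa_p\rfloor})$.*

*Proof.* For $k=\lfloor\kappa_p\rfloor$, we have $\sigma_k\|\xi\|_p<\epsilon<\sigma_{k-1}\|\xi\|_p$. Apply (a) with $k$ and (b) with $k-1$. ∎

**Remark.** For example, the $L^1$ exponent on the unit cube is $\lfloor2/(\pi^3\epsilon^2)\rfloor$.

### 3.4 False Positive and False Negative Rates

**Theorem 2.** *Suppose Assumption 1 holds. Fix $\epsilon,\alpha,\delta>0$ with $\sqrt\alpha+\sqrt\delta<1$, and put*
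$$\kappa=\frac{\tau(\alpha,\delta)^2}{\lambda\epsilon^2}.$$
*If $\kappa>1$ is not an integer, then*
$$B_d(\epsilon,\alpha,\delta)=\Theta\big(d^{\lfloor\kappa\rfloor}\big)\qquad(d\to\infty).$$
*The upper bound is attained by monitors of the form (1).*

*Proof.* Let $k=\lfloor\kappa\rfloor$, so that $\epsilon/\sigma_{k-1}<\tau<\epsilon/\sigma_k$.

**Upper bound.** Choose $0<\epsilon'<\epsilon$ with $s=\epsilon'/\sigma_k>\tau$, and put $\theta=H(s)>1$. Suppose that every $\mathcal U_{d,n}$ fails in some dimension $d_n$ on a model $f_n$. Clipping $f_n$ to $[-2\epsilon,2\epsilon]$ changes neither error rate, so we may assume that the means are bounded. Apply Proposition 1 with
$$\frac{\eta^2}{(\epsilon-\epsilon')^2}<\Big(1-\frac1\theta\Big)\min(\alpha,\delta).\tag{8}$$

Set
$$a(y)=\Pr[F'>\epsilon'\mid Y=y],\qquad b(y)=\Pr[F'<-\epsilon'\mid Y=y].$$
If both are positive, then $\{\Theta_y>\epsilon'\}$ and $\{\Theta_y<-\epsilon'\}$ are half-lines at distance at least $2\epsilon'$. So $a(y)\le\Phi(-t-s)$ and $b(y)\le\Phi(t-s)$ for some $t$. In all cases, with $1/0=\infty$,
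$$\frac\delta{a(y)}+\frac\alpha{b(y)}\ge\theta .$$
Consequently $q(y)=\min\{1,\delta/(\theta a(y))\}$ satisfies $qa\le\delta/\theta$ and $(1-q)b\le\alpha/\theta$.

Lyapunov's convexity theorem, in the form of [16], says that on an atomless space a $[0,1]$-valued function can be replaced by an indicator without changing its integrals against finitely many given integrable functions. Replace $q$ by $\mathbf 1_Q$, preserving its integrals against $a$ and $b$. By (8) and Chebyshev's inequality for $F-F'$,
$$\Pr[F\ge\epsilon,\ Y\in Q]<\delta,\qquad\Pr[F\le-\epsilon,\ Y\notin Q]<\alpha .$$
Approximate $1-2\cdot\mathbf 1_Q$ in probability by a rational ReLU network $h$, closely enough that
$$\Pr[F\ge\epsilon,\ h(Y)\le0]<\delta,\qquad\Pr[F\le-\epsilon,\ h(Y)\ge0]<\alpha .$$
Both events are closed. By the portmanteau theorem, $h(P_n)$ meets both targets for $f_n$ when $n$ is large in the subsequence. This is a contradiction.

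**Lower bound.** Put $\sigma=\sigma_{k-1}$ and $s=\epsilon/\sigma$. Since $H(s)<1$, there is $t$ such that $a=\Phi(-t-s)$ and $b=\Phi(t-s)$ satisfy
$$\delta/a+\alpha/b<1-2\eta$$
for some $\eta>0$. Choose nonnegative Lipschitz functions
$$\psi_+(v)\le\mathbf 1\{v-\sigma t>\epsilon\},\qquad\psi_-(v)\le\mathbf 1\{v-\sigma t<-\epsilon\},$$
with $\mathbb E\psi_+(\sigma\xi)\ge(1-\eta)a$ and $\mathbb E\psi_-(\sigma\xi)\ge(1-\eta)b$. For each monitor $u$, define
$$\ell_u(v,x)=\frac{\psi_+(v)}a\,\mathbf 1\{u(x)\le0\}+\frac{\psi_-(v)}b\,\mathbf 1\{u(x)>0\}.$$
Independence gives $\mathbb E\ell_u(\sigma\xi,X)\ge1-\eta$.

Apply Proposition 2 with $k-1$ to any $cd^k$-bit family. With probability $1-o(1)$, every member has
$$\mathrm{FN}/a+\mathrm{FP}/b\ge1-2\eta$$
on the model $f-\sigma t$. No member can then meet both targets. ∎

**Corollary 2.** *In the setting of Theorem 2, let a label report whether $f(x)>\epsilon$, $f(x)<-\epsilon$, or neither. Learning a monitor that meets both targets with probability $0.9$, for every model, takes $\Theta(d^{\lfloor\kappa\rfloor})$ labels. Independent samples suffice, and the lower bound allows adaptive queries.*

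*Proof.* Decrease $\alpha$ and $\delta$ slightly, keeping $\kappa$ between the same consecutive integers, and take the family from Theorem 2. By Hoeffding's inequality, $O(d^{\lfloor\kappa\rfloor})$ samples estimate both rates for all members to any fixed accuracy. Select a member whose estimates meet the targets with room to spare.

Conversely, fix the learner's randomness, including any random sample locations. With $N$ labels, it has at most $3^N$ possible outputs. If $N\log_23\le cd^{\lfloor\kappa\rfloor}$, the random model in the preceding proof defeats all of them with probability $1-o(1)$. Its law does not depend on the family, so we can average over the learner's randomness. ∎

**Remark.** Write $z_p=-\Phi^{-1}(p)$. Since $1/\Phi$ is convex, $\tau(\delta,\delta)=z_{2\delta}$. For $\alpha,\delta<1/2$,
$$\tfrac12(z_{2\alpha}+z_{2\delta})\le\tau\le\tfrac12(z_\alpha+z_\delta).$$
Indeed, at the left endpoint some $t$ makes both terms of (2) equal to $1/2$. At the right endpoint, one of the terms is always at least 1. Hence, for fixed $\alpha<1/2$,
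$$\kappa\sim\frac{\ln(1/\delta)}{2\lambda\epsilon^2}\qquad(\delta\to0).\tag{9}$$

### 3.5 A Single Truncated Series

For Gaussian inputs, truncating the Hermite series by degree and adding an offset produces a polynomial. Even with freely chosen coefficients, such a monitor needs a much higher degree than (9).

**Theorem 3.** *There are absolute constants $c,\delta_0>0$ with the following property. Let the inputs be Gaussian, $0<\epsilon\le1$, $0<\delta\le\delta_0$ and $d\ge\epsilon^{-2}\ln^2(1/\delta)$. For some model, every polynomial monitor with $\mathrm{FP}\le1/2$ and $\mathrm{FN}\le\delta$ has degree at least $c\,\epsilon^{-2}\ln^2(1/\delta)$.*

*Proof.* Work first in dimension $n=\lfloor(\ln(1/\delta)/(13\epsilon))^2\rfloor$. For small $\delta_0$, the integer $n$ is large and $\beta=6\epsilon/\sqrt n\le1/4$. For a unit vector $v$, consider the cones
$$C(v)=\{x:\langle v,x\rangle\ge|x|/2\},\qquad C'(v)=\{x:\langle v,x\rangle>(1/2+\beta)|x|\},$$
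of Gaussian measures $p$ and $p'$. The standard spherical cap bound gives $p\le e^{-n/8}$.

The cosine $w=\langle v,X\rangle/|X|$ has density proportional to $(1-w^2)^{(n-3)/2}$. The substitution $w\mapsto1-(1-2\beta)(1-w)$ therefore gives
$$p'\ge(1-2\beta)^{(n-1)/2}p\ge e^{-12\epsilon\sqrt n}p\ge\delta^{12/13}p .$$

Choose $N=\lfloor1/(10p)\rfloor$ independent uniform unit vectors $v_j$, and set
$$f(x)=\tfrac23\Big(\max_j\langle v_j,x\rangle-\tfrac12|x|\Big)-\epsilon .$$
This function is 1-Lipschitz. It is below $-\epsilon$ outside $\bigcup_jC(v_j)$, and above $\epsilon$ on $\bigcup_jC'(v_j)\cap\{|x|\ge\sqrt n/2\}$.

Choose $c_1>0$ so that polynomials of degree at most $c_1n$ form a space of dimension at most $e^{n/16}$. Their sets $U=\{u\le0\}$ have VC dimension at most $e^{n/16}$. Put
$$\Delta=\sup_U\Big|\frac1N\sum_j\mu\big(U\mid C'(v_j)\big)-\mu(U)\Big|.$$
Draw one point from each conditional measure. After averaging over the $v_j$, these points are independent standard Gaussians, by rotation invariance. Jensen's inequality and the VC uniform convergence bound [17] give $\mathbb E\Delta\le C\sqrt{e^{n/16}/N}=o(1)$.

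Let $M(x)$ count the cones $C'(v_j)$ containing $x$. Since $\mathbf 1\{M\ge1\}\ge M-M(M-1)$,
$$\frac{\mathrm{FN}}{Np'}\ge\mu(U)-\Delta-\mu\{|x|<\sqrt n/2\}-\frac1{Np'}\int M(M-1)\,d\mu .$$
The last term has expectation at most $Np'\le0.1$. We can thus fix the $v_j$ so that the three subtracted terms total at most $0.15$. Also $\mathrm{FP}\ge0.9-\mu(U)$. Every polynomial of degree at most $c_1n$ therefore satisfies
$$\mathrm{FN}/(Np')+\mathrm{FP}\ge3/4 .$$

This inequality persists in dimension $d\ge n$, by fixing the extra coordinates and averaging. If $\mathrm{FP}\le1/2$, it yields $\mathrm{FN}\ge Np'/4\ge\delta^{12/13}/80>\delta$. ∎

### 3.6 Summary and Practical Implications

**Corrector range.** The decomposition $f=u-s\,\mathrm{sigmoid}(v)$ of [1] can be solved for $v(x)$ exactly where $0<u(x)-f(x)<s$. Apply Theorem 1 to the indicator loss and shift the monitor by $s/2$. For centered models and $d^k\ll b\ll d^{k+1}$ bits, with $k\ge1$, the optimal worst-case probability that the decomposition fails converges to
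$$2\Phi\Big(-\frac s2\sqrt{\lambda(k+1)}\Big).$$

**An example.** Take uniform inputs on $[0,1]^d$, margin $\epsilon=1$ and $\alpha=\delta=10^{-6}$. Then $\tau\approx4.61$ and $\kappa\approx2.15$, so the optimal size is $\Theta(d^2)$.

**Perfect safety.** By (9), for any fixed margin and $\alpha<1/2$, no family with polynomially many bits achieves zero false negatives for all models.

## 4 Conclusion

Under Assumption 1, the exponent of the optimal monitor size is determined by the spectral gap of one input and a scalar Gaussian calculation. A few truncated series followed by a nonlinear rule attain it. For Gaussian inputs and sufficiently rare false negatives, one series truncated by degree does not.

The analysis leaves several points open. It gives no explicit bound on the constants in the upper bounds, and no efficient procedure for finding the monitor. It also does not determine the exact order when $\kappa$ is an integer or is less than 1.
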